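# POLYNOMIAL MULTIPLIERS AT DEGENERATE MINIMA: FINITE CONVERGENCE OF LASSERRE'S HIERARCHY IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Where constant Lagrange multipliers say too little, one can let them vary with the point. For a solution $\hat x$ of a polynomial program $\min\{f(x)\mid q(x)\le 0\}$ in $E^n$, this raises two questions:

(1) Are there polynomials $u_i$, nonnegative on $E^n$, for which $f-f(\hat x)+\sum u_iq_i$ is nonnegative near $\hat x$?

(2) Can the $u_i$ and this Lagrangian all be taken to be sums of squares?

On a cube, (2) asks whether Lasserre's hierarchy of semidefinite relaxations reaches the optimal value at a finite order. This is known to happen under the classical regularity and second order conditions.

We show that no algorithm answers either question. This holds on the unit cube, and on the simplex, of one fixed large dimension. The costs are quartics with a unique, known minimizer, at which the gradient is zero and the Hessian is a fixed positive semidefinite matrix. Moreover, the first exact order has no computable bound, and the quartics with finite convergence do not form a semialgebraic set. In particular, membership in a finitely generated quadratic module is undecidable, even for one fixed Archimedean module.

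## Introduction

Polak and Messerli [1] studied constrained minima at which the cost gradient vanishes, so that the first order multiplier rule is empty. The second order image of such a problem need not be convex, and they therefore replaced the separating plane by a paraboloid. For constraints $r(x)=0$ this amounts, to second order, to adding $\lambda\|r(x)\|^2$ to the cost. The multipliers $\lambda r_i(x)$ then vary with $x$. They observed that this device can fail, and gave conditions under which it succeeds.

It is natural to admit multipliers of any degree, and to look for a condition which says exactly when they exist. We consider this question for polynomial data.

**1. Basic Problem:** Given polynomials $f,q_1,\dots,q_k$ on $E^n$, find a point $\hat x$ minimizing $f$ on $\Omega=\{x\mid q(x)\le0\}$.

**2. Definition:** Polynomials $u_1,\dots,u_k$ are *polynomial multipliers* at a solution $\hat x$ if they are nonnegative on $E^n$ and the Lagrangian

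$$\Lambda(x)=f(x)-f(\hat x)+\sum_{i=1}^k u_i(x)q_i(x)\tag{3}$$

is nonnegative on a neighborhood of $\hat x$ in $E^n$. They are *square multipliers* if $\Lambda$ and all the $u_i$ are sums of squares of polynomials.

In either case the numbers $u_i(\hat x)$ are Kuhn–Tucker multipliers. Square multipliers also prove that $\hat x$ is globally optimal, and they can be sought by semidefinite programming.

**4. Definition:** For polynomials $g=(g_1,\dots,g_k)$, let $M_d(g)$ consist of the sums $\sigma_0+\sum\sigma_ig_i$ in which each $\sigma_i$ is a sum of squares and each term has degree at most $d$. The union $M(g)$ of these sets is the *quadratic module* of $g$. Lasserre's bounds [2] for the Basic Problem are

$$\mathrm{lb}_d(f)=\sup\{c\mid f-c\in M_d(-q)\}.$$

They *converge finitely* if $\mathrm{lb}_d(f)=f(\hat x)$ for some $d$.

Thus square multipliers exist if and only if $f-f(\hat x)\in M(-q)$. Convergence of the bounds rests on the following result.

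**5. Putinar's Theorem [3]:** Suppose that $M(g)$ is Archimedean, that is, it contains $R-\|x\|^2$ for some $R$. Then it contains every polynomial which is strictly positive on $\{x\mid g(x)\ge0\}$.

The speed of convergence is now well understood: on the cube and the simplex the error is $O(d^{-4})$ [4]. For finite convergence, the standard results are sufficient conditions at the solutions. Scheiderer [5] proved local-global principles, from which Marshall [6] derived a Hessian criterion. Nie [7] deduced finite convergence in the Archimedean case whenever every solution satisfies linear independence of the active gradients, strict complementarity and second order sufficiency.

On the negative side, the degree of a representation cannot in general be bounded in terms of $\deg f$ and the constraints [8]. Vargas [9] showed that deciding finite convergence is NP-hard. Neither result excludes an exact criterion. Indeed, Augustin [10] solved the membership problem for finitely generated quadratic modules in one variable. To our knowledge its decidability in several variables has remained open.

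We shall show that no exact, algorithmically checkable criterion exists. The failure occurs within the degenerate case $\nabla f(\hat x)=0$ of [1], with linear constraints and an isolated solution.

## II. The Existence of Multipliers Is Undecidable

We begin with an example showing that the question is not a local one. It uses the quadratic form

$$Q(v_1,v_2,z)=v_1^2+3v_1v_2+v_2^2+\|z\|^2 .$$

This form is positive at nonzero points of the cone $v_1,v_2\ge0$, but it is indefinite on the whole space.

**6. Example:** On the box $[0,1]^4\times[-\frac12,\frac12]$, described by its linear inequalities and with coordinates $(t,v_1,v_2,v_3,z)$, let $f=t^3+(v_3+Q)^2$. The origin is the only solution. Square multipliers exist: assign $t^2$ to the constraint $-t\le0$, and zero to the others. Now add $t^3z^{2j+1}$ to $f$, with $j$ as large as we please. The origin is still the only solution, but there are no polynomial multipliers of any degree.

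This dependence on distant points can be used to encode arithmetic. From now on, except in Remark (13), $\Omega$ is one of two sets:

- the *cube*, with constraints $-x_i\le0$ and $x_i-1\le0$;
- the *simplex*, with constraints $-x_i\le0$ and $\sum x_i-1\le0$.

Let $\mathbb N=\{0,1,2,\dots\}$. For integers $m,D\ge1$, let $\mathcal P$ be the set of real polynomials

$$P(\nu)=\sum_{|\alpha|\le D}p_\alpha\binom{\nu_1}{\alpha_1}\cdots\binom{\nu_m}{\alpha_m},\qquad |p_\alpha|\le1 .\tag{7}$$

Every polynomial of degree at most $D$ in $m$ variables has a positive multiple in $\mathcal P$.

**8. Theorem:** Given $m$ and $D$, one can construct a dimension $n$, a rational point $\hat x\in\Omega\subset E^n$, and quartics $f_P$, $P\in\mathcal P$, with the properties below. The coefficients of $f_P$ are polynomials in the $p_\alpha$ with rational coefficients.

(a) $f_P(\hat x)=0$, and $f_P(x)\ge c\|x-\hat x\|^4$ on $\Omega$ for some $c>0$. The gradient at $\hat x$ is zero. The Hessian at $\hat x$ is positive semidefinite and independent of $P$.

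(b) The following statements are equivalent:

- (i) $P$ has a zero in $\mathbb N^m$;
- (ii) polynomial multipliers exist at $\hat x$;
- (iii) square multipliers exist at $\hat x$;
- (iv) the bounds $\mathrm{lb}_d(f_P)$ converge finitely.

If there are polynomial multipliers of degree at most $d$, then $P$ has a zero $\nu\in\mathbb N^m$ with $|\nu|\le(D+3)d$.

(c) For every $P$, there are multipliers which are squares of analytic functions near $\Omega$ and which make (3) a sum of squares. Also, $\mathrm{lb}_d(f_P)\ge-e^{-c'd}$ for some $c'>0$ and all large $d$.

By (c), none of these problems has a local obstruction, and all of them converge at least exponentially. Whether they converge finitely is nevertheless an instance of Hilbert's tenth problem. We thus arrive at our main result.

**9. Theorem:** There is a fixed $n$ for which the following hold, both on the cube and on the simplex in $E^n$.

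(a) No algorithm decides, for a quartic $f$ with rational coefficients, whether Lasserre's bounds converge finitely. The same is true of the existence of polynomial multipliers, of the existence of square multipliers, and of the relation $f\in M(-q)$. This remains so when $f$ is promised to satisfy (8a) at a given point $\hat x$.

(b) No computable function of such an $f$ bounds the first $d$ with $\mathrm{lb}_d(f)=f(\hat x)$ in all cases where there is one.

(c) The real quartics whose bounds converge finitely do not form a semialgebraic set. Neither do the quartics in $M(-q)$.

Theorem (8) is obtained in two steps. Both concern identities

$$\varphi=\sum_{j=0}^J\tau_j\gamma_j,\qquad\gamma_0=1,\tag{10}$$

between polynomials in a variable $z\in E^N$. In the first step the set $\{z\mid\gamma(z)\ge0\}$ is unbounded and depends on $P$.

**11. Theorem:** For $P\in\mathcal P$ one can construct polynomials $\varphi,\gamma_1,\dots,\gamma_J$ of degree at most $D+2$, all equal to $1$ at the origin. Their coefficients are affine in the $p_\alpha$ over the rationals, and $N,J$ depend only on $m,D$. They satisfy:

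(i) If $P$ has a zero in $\mathbb N^m$, then (10) holds with sums of squares $\tau_j$.

(ii) If (10) holds with polynomials $\tau_j\ge0$ on $E^N$ of degree at most $d$, then $P$ has a zero $\nu\in\mathbb N^m$ with $|\nu|\le d$. This remains true if products of the $\gamma_j$ are admitted in (10) as further generators.

The module generated by all such products is called a *preordering*. The last sentence shows that membership in finitely generated preorderings is also undecidable, when unbounded sets are allowed.

The second step moves the identity (10) to a single degenerate minimum on a fixed compact set.

**12. Theorem:** Let $\Delta\ge2$ and $\Gamma\ge1$ be integers. Let $\varphi,\gamma_1,\dots,\gamma_J$ be polynomials on $E^N$ of degree at most $\Delta$, each equal to $1$ at the origin, and each with absolute coefficient sum at most $\Gamma$. Then the quartic $f$ defined by (20) below has a unique minimizer $\hat x$ on $\Omega$, and:

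(i) If (10) holds with sums of squares $\tau_j$, then square multipliers exist at $\hat x$.

(ii) If polynomial multipliers of degree at most $d$ exist at $\hat x$, then (10) holds with polynomials $\tau_j\ge0$ on $E^N$ of degree at most $(\Delta+1)d$.

The proofs use several known devices. Diophantine equations were encoded by the operators $a_i\,\partial/\partial a_i$ by Adler [12] and by Denef and Lipshitz [13]. Becker [14] used Taylor's formula to replace a differential equation by an equation whose unknowns depend on separate variables. The parity argument in Lemma (21) is of the kind used in the valuation theory of quadratic modules [15]. The quadratic penalty in (20) is the paraboloid of [1].

Two further observations make the reduction work. Nonnegative multipliers can enforce the separation of variables. Also, the size of the paraboloid can be fixed in advance, however large the degree of the multipliers turns out to be.

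**13. Remark:** It matters that the Lagrangian (3) contains no products of constraints. Suppose that $\Omega$ is compact, the data are rational and there are finitely many solutions. Then membership of $f-f(\hat x)$ in the preordering of $-q$ is decidable. This is a direct consequence of Scheiderer's principle, as we indicate at the end of the Appendix.

## III. Conclusions

Second order conditions can guarantee that polynomial multipliers exist, but they cannot be completed to an algorithmic test which is both necessary and sufficient. Derivatives of higher order do not help, since the question is undecidable even when the whole quartic cost is given. The dimension in Theorem (9) is large, and we have not tried to reduce it. Our argument does not settle the case of preorderings on compact sets, such as the ball, when there are infinitely many solutions.

## Appendix: Proof of Theorems (11), (12), (8) and (9)

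### Theorem (11)

*A linear system.* For $a,b\in E^m$, consider the equations

$$U-\sum_{|\alpha|\le D}U_\alpha\,(b-a)^\alpha-\sum_{|\alpha|=D+1}R_\alpha\,(b-a)^\alpha=0,\tag{14}$$

$$\sum_{|\alpha|\le D}p_\alpha a^\alpha U_\alpha=0,\tag{15}$$

$$U-\sum_{i=1}^m(b_i-1)W_i=1 .\tag{16}$$

The unknowns $U,U_\alpha,R_\alpha,W_i$ are polynomials in $(a,b)$. Call a solution *admissible* if $U$ depends only on $b$ and every $U_\alpha$ depends only on $a$.

Take an admissible solution and write $U=\sum c_\nu b^\nu$. Differentiating (14) with respect to $b$ and setting $b=a$ gives $U_\alpha(a)=(\partial^\alpha U)(a)/\alpha!$. By (7), equation (15) then reads

$$\sum_\nu c_\nu P(\nu)a^\nu=0 .$$

Equation (16) gives $U(1,\dots,1)=1$, so some $c_\nu$ is nonzero. Hence $P$ has a zero $\nu\in\mathbb N^m$ with $|\nu|\le\deg U$.

Conversely, let $P(\nu)=0$ with $\nu\in\mathbb N^m$. By Taylor's formula, an admissible solution is

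$$U=b^\nu,\qquad U_\alpha=\frac{(\partial^\alpha U)(a)}{\alpha!},\qquad W_i=b_1^{\nu_1}\cdots b_{i-1}^{\nu_{i-1}}\sum_{0\le j<\nu_i}b_i^j,$$

$$R_\alpha=(D+1)\int_0^1(1-\theta)^D\,\frac{(\partial^\alpha U)(a+\theta(b-a))}{\alpha!}\,d\theta .$$

Since $\binom{\nu_i}{\alpha_i}\le2^{\nu_i}$, we have $|\partial^\alpha U/\alpha!|\le2^{|\alpha|}$ on $[-\frac12,\frac12]^m$. Also $|W_i|\le2$ there. Thus every member of this solution is bounded in absolute value by $2^{D+1}$ when its arguments lie in $[-\frac12,\frac12]$. This bound does not depend on $\nu$.

*The polynomials.* List the unknowns as $X_1,\dots,X_s$, and write (14)–(16) as

$$\sum_{i=1}^sA_{li}(a,b)X_i=\delta_{l3},\qquad l=1,2,3 .$$

Define

$$\beta_i=\begin{cases}1-4\|b\|^2&\text{if }X_i=U,\\ 1-4\|a\|^2&\text{if }X_i\text{ is some }U_\alpha,\\ 1-4\|a\|^2-4\|b\|^2&\text{otherwise.}\end{cases}$$

Let $C=4^{D+1}$ and $z=(a,b,\xi,\eta)$, with $\xi\in E^3$ and $\eta\in E^s$. The polynomials $\gamma_1,\dots,\gamma_J$ are the $3s$ polynomials

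$$\gamma_i^\pm=1+\eta_i\pm\sum_{l=1}^3A_{li}\xi_l,\qquad\gamma_i^*=(1+\eta_i)\beta_i ,$$

and $\varphi$ is defined by

$$Cs\,\varphi=\xi_3+C\sum_{i=1}^s(1+\eta_i).$$

They have the stated degrees, coefficients and values at the origin. The positive factor $Cs$ can be absorbed into the $\tau_j$. We relate (10) to the following equations in $(a,b)$:

$$\tau_i^++\tau_i^-+\beta_i\tau_i^*=C\quad(1\le i\le s),\qquad\sum_iA_{li}(\tau_i^+-\tau_i^-)=\delta_{l3}\quad(1\le l\le3).\tag{17}$$

*Proof of (i).* Take the admissible solution constructed above. The polynomial $C-(X_i^2+1)/2$ involves only the variables occurring in $\beta_i$, and it is strictly positive on the ball $\beta_i\ge0$ in those variables. By Theorem (5) it equals $2\sigma_i+\beta_i\tau_i^*$, with $\sigma_i$ and $\tau_i^*$ sums of squares. Put

$$\tau_i^\pm=\tfrac14(X_i\pm1)^2+\sigma_i .$$

Then $\tau_i^+-\tau_i^-=X_i$, and (17) holds. Multiplying these equations by $1+\eta_i$ and $\xi_l$ respectively, and adding, we obtain

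$$Cs\,\varphi=\sum_i(\tau_i^+\gamma_i^++\tau_i^-\gamma_i^-+\tau_i^*\gamma_i^*).$$

*Proof of (ii).* Suppose that $Cs\,\varphi$ has a representation (10) with nonnegative coefficients, possibly including products of generators. On the affine subspace $Z=\{\xi=0,\ \eta=(-1,\dots,-1)\}$, the polynomials $\varphi,\gamma_1,\dots,\gamma_J$ vanish. Hence $\tau_0$ vanishes on $Z$. Since $\tau_0\ge0$, so does its gradient. Any term containing two or more of $\gamma_1,\dots,\gamma_J$ also has zero gradient on $Z$.

Differentiating the representation with respect to $\eta_i$ and $\xi_l$ on $Z$ therefore gives (17). Here $\tau_i^\pm,\tau_i^*$ are the restrictions to $Z$ of the corresponding coefficients. They are nonnegative polynomials in $(a,b)$ of degree at most $d$.

Suppose $\beta_i=1-4\|a\|^2$. For $\|a\|<\frac12$ and every $b\in E^m$, (17) gives

$$0\le\tau_i^\pm(a,b)\le C .$$

A bounded polynomial in $b$ is constant. Thus the derivatives of $\tau_i^\pm$ with respect to $b$ vanish on an open set, and hence identically. In the same way, $\tau_i^\pm$ is independent of $a$ when $\beta_i=1-4\|b\|^2$.

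Consequently $X_i=\tau_i^+-\tau_i^-$ is an admissible solution of degree at most $d$, and $P$ has a zero with $|\nu|\le d$. ∎

### Theorem (12)

Write $M=M(-q)$. The identity

$$1-x_i^2=(1-x_i)^2x_i+(1+x_i^2)(1-x_i)$$

shows that the module of the cube is Archimedean. Since $1-x_i=(1-\sum_jx_j)+\sum_{j\ne i}x_j$, each $M_d$ of the cube is contained in the corresponding $M_d$ of the simplex. It therefore suffices to construct representations on the cube.

*The cost.* Name the first $J+4$ coordinates of $x$ as $t,y_1,\dots,y_J,v_1,v_2,v_3$. Take one further coordinate $x_\mu$ for each $\mu\in\mathbb N^N$ with $1\le|\mu|\le\Delta$. Let $n$ be the total number of coordinates, and put

$$w_\mu=\frac{x_\mu-1/n}{2\Gamma}.$$

We identify $z_1,\dots,z_N$ with the $w_\mu$ for which $|\mu|=1$. Let $\hat x$ be the point at which $t,y,v,w$ all vanish. It belongs to the simplex. For both choices of $\Omega$, the active constraints at $\hat x$ are exactly $t\ge0$, $y_j\ge0$ and $v_i\ge0$.

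For a polynomial $h(z)$ of degree at most $\Delta$, let $\tilde h(w)$ be the affine function obtained by replacing each nonconstant monomial $z^\mu$ by $w_\mu$. On the cube, $|w_\mu|$ and $|z^\mu|$ are at most $1/(2\Gamma)$. Hence

$$\varphi,\ \tilde\varphi,\ \gamma_j,\ \tilde\gamma_j\ \text{ take values in }[\tfrac12,\tfrac32]\text{ on the cube.}\tag{18}$$

For each $\mu$ with $|\mu|\ge2$, fix a factorization $z^\mu=z_iz^{\mu'}$. Let $r(x)$ be the vector with components

$$y_j-t\tilde\gamma_j(w)\quad(1\le j\le J),\qquad w_\mu-z_iw_{\mu'}\quad(|\mu|\ge2),\qquad v_3+Q(v_1,v_2,z).\tag{19}$$

These have degree at most two. Define

$$f(x)=t^3\tilde\varphi(w)+\lambda\left(t^4+\|r(x)\|^2\right),\qquad\lambda=3+4\Gamma\Delta .\tag{20}$$

We have $w_\mu-z^\mu=(w_\mu-z_iw_{\mu'})+z_i(w_{\mu'}-z^{\mu'})$. By induction, $w_\mu-z^\mu$ is a sum of at most $\Delta$ terms, each of which is a component of $r$ times a monomial in $z$.

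*Growth.* Clearly $f(\hat x)=0$, and $f\ge t^4+\|r\|^2$ on the cube. For $x$ in the cube put $\epsilon=f(x)^{1/4}$. Then $t\le\epsilon$ and $\|r\|\le\epsilon^2$. Since $v_1v_2\ge0$, the last component of $r$ gives

$$v_3+v_1^2+v_2^2+\|z\|^2\le\epsilon^2 .$$

The other components give $y_j\le\frac32\epsilon+\epsilon^2$ and $|w_\mu|\le\epsilon+\Delta\epsilon^2$. As $\epsilon$ is bounded on the cube, $\|x-\hat x\|$ is at most a constant multiple of $\epsilon$. Thus $f\ge c\|x-\hat x\|^4$ on $\Omega$, and $\hat x$ is the only minimizer.

*Proof of (i).* Let (10) hold with sums of squares. By (18), $\sum_j\tau_j(z)\le3$ on the cube, whatever the degrees of the $\tau_j$. Put $y_0=t$. Then

$$f-\sum_{j=0}^Jt^2\tau_jy_j=t^3\Big(\tilde\varphi-\sum_{j=0}^J\tau_j\tilde\gamma_j\Big)-t^2\sum_{j=1}^J\tau_j(y_j-t\tilde\gamma_j)+\lambda(t^4+\|r\|^2).$$

By (10), the first bracket on the right equals

$$(\tilde\varphi-\varphi)-\sum_j\tau_j(\tilde\gamma_j-\gamma_j)=\sum_\mu c_\mu(z)(w_\mu-z^\mu),$$

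where the $c_\mu$ are polynomials with $\sum|c_\mu|\le4\Gamma$ on the cube. Expand each $w_\mu-z^\mu$ in the components of $r$. We obtain a polynomial vector $H$, with $\|H\|\le4\Gamma\Delta+3=\lambda$ on the cube, such that

$$\begin{aligned}f-\sum_{j=0}^Jt^2\tau_jy_j&=t^2\langle H,r\rangle+\lambda(t^4+\|r\|^2)\\&=\lambda\Big\|r+\frac{t^2H}{2\lambda}\Big\|^2+t^4\Big(\lambda-\frac{\|H\|^2}{4\lambda}\Big).\end{aligned}$$

The last bracket is strictly positive on the cube, so it lies in $M$ by Theorem (5). The terms $t^2\tau_jy_j$ also lie in $M$. Since $M$ is closed under addition and under multiplication by squares, $f\in M$.

For (ii) we need a lemma. Let $\operatorname{ord}h$ be the exponent of the highest power of $t$ dividing $h$, with $\operatorname{ord}0=\infty$.

**21. Lemma:** Let $S_0,\dots,S_3$ be polynomials in $(t,v_1,v_2,z)$ which are nonnegative near the origin. Then the order of

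$$G=S_0+v_1S_1+v_2S_2-QS_3$$

is even or infinite.

*Proof.* Let $h\ne0$ be a polynomial which is nonnegative near the origin. Letting $t\to0$ from both sides shows that $\operatorname{ord}h$ is even, and that the coefficient of $t^{\operatorname{ord}h}$ is nonnegative near the origin. Restricting to lines through the origin shows likewise that the lowest homogeneous part of $h$ has even degree and is nonnegative everywhere.

We may assume that some $S_i$ is nonzero. Then $e=\min_i\operatorname{ord}S_i$ is even. The coefficients $s_i(v_1,v_2,z)$ of $t^e$ in the $S_i$ are nonnegative near the origin, and not all zero. It suffices to show that

$$s_0+v_1s_1+v_2s_2-Qs_3\ne0 .$$

The first and last summands, if nonzero, begin in even degree. The middle two, if nonzero, begin in odd degree. Let $l$ be the least degree occurring in any of the four.

If $l$ is odd, the part of degree $l$ of the sum is $v_1F_1+v_2F_2$, where $F_1,F_2$ are nonnegative forms, not both zero. This cannot vanish identically on the open set $v_1,v_2>0$.

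If $l$ is even, that part is $F_0-QF_3$, where $F_0,F_3$ are nonnegative forms, not both zero. This cannot vanish identically on the open set $Q<0$, which is nonempty because $Q(1,-1,0)=-1$. ∎

*Proof of (ii).* Let polynomial multipliers of degree at most $d$ be given. By (3), $f=\Lambda+\sum u_i(-q_i)$. Combine $\Lambda$ with the terms of the inactive constraints. This gives

$$f=S_0+v_1S_1+v_2S_2+v_3S_3+\sum_{j=0}^Jy_jT_j,\qquad y_0=t .$$

Here $S_0\ge0$ near $\hat x$, while $S_1,S_2,S_3$ and the $T_j$ are nonnegative on all of $E^n$ and have degree at most $d$.

In this polynomial identity substitute

$$w_\mu=z^\mu,\qquad y_j=t\gamma_j(z),\qquad v_3=-Q(v_1,v_2,z).$$

The substitution is a polynomial map of $(t,v_1,v_2,z)$, of degree at most $\Delta+1$, which sends the origin to $\hat x$ and makes $r$ vanish. Keeping the same names for the composed polynomials, we get

$$t^3\varphi(z)+\lambda t^4=G+tT,\qquad T=\sum_{j=0}^J\gamma_jT_j,\tag{22}$$

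with $G$ as in Lemma (21).

Each $T_j$ is nonnegative, and each $\gamma_j$ is positive near the origin. Hence the lowest powers of $t$ in $T$ cannot cancel, and $\operatorname{ord}T=\min_j\operatorname{ord}T_j$. Thus $\operatorname{ord}(tT)$ is odd or infinite, whereas $\operatorname{ord}G$ is even or infinite. The order of $G+tT$ is therefore the smaller of the two.

The left side of (22) has order $3$. It follows that $\operatorname{ord}G\ge4$ and $\min_j\operatorname{ord}T_j=2$. So $T_j=t^2T_j'$, where the polynomials $T'_j$ are nonnegative everywhere by continuity. Divide (22) by $t^3$ and set $t=v_1=v_2=0$. The result is (10), with $\tau_j(z)=T_j'(0,0,0,z)$ of degree at most $(\Delta+1)d$. ∎

The same argument verifies Example (6). There the substitution $v_3=-Q$ gives $t^3(1+z^{2j+1})=G+tT_0$, which would force $1+z^{2j+1}\ge0$ for every real $z$.

### Theorem (8)

Apply Theorem (12) to the polynomials of Theorem (11), with $\Delta=D+2$. Since $|p_\alpha|\le1$, one integer $\Gamma$ serves for all $P\in\mathcal P$. Let $f_P$ be the quartic (20). Then $n$, $\hat x$ and $\lambda$ are independent of $P$, and the coefficients of $f_P$ depend on $P$ as stated.

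(a) The growth estimate was proved above. Since $\gamma_j(0)=1$, the expansion of $f_P$ at $\hat x$ begins with the quadratic form

$$\lambda\Big(\sum_{j=1}^J(y_j-t)^2+\sum_{|\mu|\ge2}w_\mu^2+v_3^2\Big),$$

which is positive semidefinite and independent of $P$.

(b) The first parts of Theorems (11) and (12) show that (i) implies (iii). Clearly (iii) implies (ii) and (iv). The second parts of the two theorems show that (ii) implies (i), with $|\nu|\le(D+3)d$.

Suppose that (iv) holds, so that $\mathrm{lb}_d(f_P)=0$ for some $d$. Then $f_P+\epsilon\in M_d(-q)$ for every $\epsilon\in(0,1]$. Take a closed ball on which all $q_i<0$. Every term in these representations is nonnegative on the ball, so the sums of squares occurring in them are uniformly bounded there. Their degrees are at most $d$, and hence they converge along a sequence $\epsilon\to0$. The cone of sums of squares of degree at most $d$ is closed. Thus $f_P\in M_d(-q)$, which is (iii).

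(c) Assign the multiplier $(t\sqrt{\tilde\varphi})^2$ to the constraint $-t\le0$, and zero to the others. The square root is analytic near $\Omega$ by (18), and the Lagrangian is $\lambda(t^4+\|r\|^2)$.

For the rate, put $\ell=\tilde\varphi-1$ and $\theta=\frac32\ell$. By (18) and Theorem (5), $1-\theta^2\in M$. Also $1-t^6=(1+t^2+t^4)(1-t^2)\in M$. The identity

$$2(1\pm t^3\theta^j)=(1\pm t^3\theta^j)^2+(1-t^6)+t^6(1-\theta^2)\sum_{0\le i<j}\theta^{2i}$$

shows that $1\pm t^3\theta^j\in M_{2j+d_0}$, with $d_0$ independent of $j$.

Let $\pi_K$ be the Taylor polynomial of $\sqrt{1+\ell}$ of degree $K\ge1$ in $\ell$. The absolute values of its coefficients sum to at most $2$. Hence

$$\tilde\varphi-\pi_K^2=\sum_{K<j\le2K}c_j\ell^j,\qquad\sum|c_j|\le4,$$

and therefore

$$f_P=(t\pi_K)^2\,t+\lambda(t^4+\|r\|^2)+\sum_{K<j\le2K}c_j\left(\tfrac23\right)^jt^3\theta^j .$$

It follows that $f_P+4(\frac23)^K\in M_{4K+d_0}$ for all large $K$, which gives the exponential bound. ∎

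### Theorem (9)

By the theorem of Davis, Putnam, Robinson and Matiyasevich [11], there is a polynomial $P(e,\nu)$ with integer coefficients for which the set

$$\{e\in\mathbb N\mid P(e,\nu)=0\text{ for some }\nu\in\mathbb N^m\}$$

is not recursive. Fix this $m$, let $D$ be the degree of $P$, and take $n$ from Theorem (8). Given $e$, we can compute a positive rational multiple $P_e\in\mathcal P$ of $P(e,\cdot)$, and then the rational quartic $f_{P_e}$.

An algorithm for any of the questions in (a), applied to $f_{P_e}$, would decide the above set by (8b). A computable bound $d$ as in (b) would also decide it, since we would only have to test the finitely many $\nu$ with $|\nu|\le(D+3)d$.

For (c), consider $P(\nu)=\omega\nu_1-1$ with $\omega\in[0,1]$. The coefficients of $f_P$ are polynomials in $\omega$. By (8b), the inverse image of either set in (c) is $\{1,\frac12,\frac13,\dots\}$, which is not semialgebraic. ∎

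### Remark (13)

Let $\mathcal T$ be the preordering of $-q$, let $h=f-f(\hat x)$, and let $I$ be the ideal of the finite set of solutions. We use two known results.

- If $\Omega$ is compact, $h\ge0$ on $\Omega$ and $h\in\mathcal T+(h^2)$, then $h\in\mathcal T$ (Scheiderer [5]; see [6, Chapter 9]).
- If a polynomial $g$ vanishes on $\{x\in\Omega\mid h(x)=0\}$, then $-g^{2e}\in\mathcal T+(h^2)$ for some $e$ (the Krivine–Stengle theorem; see [6, Chapter 2]).

The polynomials $g$ with $\pm g\in\mathcal T+(h^2)$ form an ideal. By the second result, applied to generators of $I$, this ideal contains a power of $I$. By the first, $h\in\mathcal T$ if and only if $h\in\mathcal T+I^K$ for every $K$.

The solutions have computable algebraic coordinates, and the quotient by $I^K$ is finite dimensional. Tarski's procedure therefore decides whether $h\in\mathcal T+I^K$. It also decides whether $h$ has a representation in $\mathcal T$ of degree at most $K$. Run both tests for $K=1,2,\dots$. Eventually the first fails or the second succeeds, and this decides membership. ∎
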